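# Weighted Sudocodes – Sharp Thresholds and Fast Decoding for Noiseless Subset Sums of Polynomially Sparse Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how many non-adaptive, noiseless subset sums are needed to reconstruct, with high probability, a signal $x\in\mathbb R^N$ with $K=N^\theta$ non-zero values, $0<\theta<1$. Let the support be uniformly random, and let the values be drawn independently from a known distribution $\mu$ consisting of atoms and an absolutely continuous part of mass $\alpha$. The threshold is $\max\{\alpha,\,2\kappa(1-\theta)/\theta\}\,K$, where $\kappa$ is the supremum of $\mu(U)/\dim U$ over finite-dimensional $\mathbb Q$-subspaces $U$ of $\mathbb R$. With $\epsilon K$ fewer measurements, every 0/1 matrix fails. With $\epsilon K$ more, we decode in $K\,\mathrm{polylog}(N)$ operations. For an arbitrary fixed signal and a random matrix, the threshold is $\max\{1,\,2(1-\theta)/\theta\}\,K$, and we approach it with $O(K^{1+\epsilon})$ operations. If the values have distinct subset sums, as sudocodes assume, then $(1+\epsilon)K$ measurements suffice. We also find the thresholds for matrices with at most $K^\gamma$ ones per column, $0<\gamma\le1$. All operation counts assume exact real arithmetic and precomputed hash tables.**

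## I. Introduction

In this paper, we find the best measurement rate for compressive sampling by subset sums. Let $x\in\mathbb R^N$ have $K\ll N$ non-zero values. We observe $y=\Phi x$, where $\Phi$ is an $M\times N$ matrix of zeros and ones, and we wish to recover $x$ exactly. The sudocodes of Sarvotham, Baron, and Baraniuk [1] do so with $M=O(K\log N)$ and a sublinear decoder, provided that the non-zero values have distinct subset sums.

That work leaves two basic questions. How small can $M$ be if decoding is to remain fast? And what does it cost when subset sums do coincide? We answer both for $K=N^{\theta+o(1)}$, where $0<\theta<1$. Allow each column of $\Phi$ at most $K^\gamma$ ones, where $0<\gamma\le 1$, and put
$$\rho=\frac{2(1-\theta)}{\gamma\theta}.$$
The case $\gamma=1$ also gives the answer for unrestricted 0/1 matrices.

Suppose that the non-zero values are independent with a known law $\mu$, made of atoms and an absolutely continuous part of mass $\alpha$. Regard $\mathbb R$ as a vector space over $\mathbb Q$, and define
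$$\kappa(\mu)=\sup_U\frac{\mu(U)}{\dim_{\mathbb Q}U},$$
where $U$ ranges over the non-zero finite-dimensional subspaces. We prove that $M/K$ has the sharp threshold
$$c^*(\mu)=\max\{\alpha,\ \rho\,\kappa(\mu)\}\tag{1}$$
(Theorem 2). Every rate above it is achieved with $K\,\mathrm{polylog}(N)$ decoding operations (Theorem 3).

Thus the cost of the atoms is governed by their rational dependences, and their entropy plays no role. Moreover, (1) is a maximum and not a sum. The measurements spent on the continuous values can carry, at the same time, a full load of information about the positions of the atoms.

We also treat signals with no prior (Theorem 4). The optimal rate for an arbitrary fixed signal is $\max\{1,\rho\}$. So for $\gamma=1$ and $\theta\ge2/3$, subset sums are asymptotically as good as arbitrary real linear measurements, while for $\theta<2/3$ they are strictly worse. For the signals of [1], the optimal rate is $1$ for every $\theta$ and $\gamma$. Table I compares these results with earlier ones. Our guarantees are for noiseless measurements and exact arithmetic, and they hold with high probability for a signal chosen independently of $\Phi$.

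**TABLE I.** Non-adaptive 0/1 measurement schemes, for $K=N^\theta$ and $\gamma=1$.

| | Non-zero values | $M$ | Decoding |
|---|---|---|---|
| Sudocodes [1] | distinct subset sums | $O(K\log N)$ | $O(K\log K\log N)$ |
| [13] | arbitrary, one $\Phi$ for all $x$ | $O(K)$ | exhaustive search |
| [12] | all equal to 1 | $\big(\frac{1+\sqrt\theta}{1-\sqrt\theta}\rho+\epsilon\big)K$ | $\mathrm{poly}(N)$ |
| Theorems 2, 3 | iid from $\mu$ | $(c^*(\mu)+\epsilon)K$, optimal | $K\,\mathrm{polylog}(N)$ |
| Theorem 4(a) | arbitrary | $(\max\{1,\rho\}+\epsilon)K$, optimal | $O(K^{1+\epsilon})$ |
| Theorem 4(b) | distinct subset sums | $(1+\epsilon)K$, optimal | $K\,\mathrm{polylog}(N)$ |

Our construction, which we call a *weighted sudocode*, rests on a device that makes integer weights almost free. Using the points and lines of a finite plane, we obtain $n$ weighted sums over disjoint sets from $(1+o(1))n$ plain subset sums, with weights nearly as large as $\sqrt n$. We can then split the signal into buckets with a bounded number of non-zeros, at an arbitrarily small loss of rate. Inside a bucket, uniqueness follows from a count of integer matrices of low rank, and decoding becomes integer programming in fixed dimension. For arbitrary values, we also write part of each position into the prime factors of its weight.

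## II. Related work

For $K$ proportional to $N$ and real matrices, Wu and Verdú [2] showed that the optimal rate for a discrete-continuous mixture is the mass of its continuous part. Donoho, Javanmard, and Montanari [3] approached this rate efficiently. Formula (1) is the counterpart for subset sums and sublinear sparsity, where the atoms are no longer free.

Descendants of sudocodes reach $M=O(K)$ with fast decoding, by using real or complex weights in $\Phi$ [4–6]. Our second decoding phase is the peeling method of these papers and of [7].

The case in which all values equal 1 is quantitative group testing. Its threshold $2K(1-\theta)/\theta$ is known [8–10]. Hahn-Klimroth and Müller [11] gave an efficient scheme with $O(K)$ tests. Hahn-Klimroth, van der Hofstad, Müller, and Riddlesden [12] came within a factor $(1+\sqrt\theta)/(1-\sqrt\theta)$ of the threshold and asked whether a gap is necessary. A special case of Theorem 3 shows that it is not. The discrete half of our converse extends the counting argument used in this literature.

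For arbitrary real values, Bshouty and Mazzawi [13] proved that one 0/1 matrix with $O(K\log N/\log K)$ rows determines all $K$-sparse signals. That guarantee is uniform in $x$, which ours is not, but it comes without a sharp constant or an efficient decoder. Efficient algorithms with the same order of queries were given in [14, 15], and these are adaptive. Ferber, Sah, Sawhney, and Zhu [16] determined when every $(1-\delta)M$ columns of a random sign matrix are independent. The scale $N\approx M^{3/2}$, at which our worst-case rate changes form, also appears in their result.

Several of our tools have precedents. Lindström [17] and Bshouty [18] extract large weights from 0/1 queries, in triangular systems that are solved by successive cancellation. Lemma 1 pursues the same idea but leaves no interference between buckets. Rational independence is exploited in real interference alignment [19] and, through integer relation detection, in noiseless regression [20]. Thresholds that maximize over subsets of labels arise for pooled data [21]. We use Katznelson's count of integer matrices [22], Lenstra's algorithm [23], and the rounding method of Frank and Tardos [24].

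## III. Weighted sudocodes

### A. Setup

Fix $\theta\in(0,1)$ and $\gamma\in(0,1]$, and let $N\to\infty$ with $K=N^{\theta+o(1)}$ known. A *scheme* consists of a random matrix $\Phi\in\{0,1\}^{M\times N}$ and a Borel measurable decoder. The matrix is independent of $x$ and has at most $K^\gamma$ ones per column. The decoder sees $\Phi x$ and the random choices that define $\Phi$.

We write "whp" for probability $1-o(1)$, uniformly over the signals under discussion. Implied constants may depend on all fixed parameters, including $\epsilon$ and $\mu$. The notation $\widetilde O$ hides a constant power of $\log N$.

An arithmetic operation or comparison on real numbers costs one unit. Rounding a real number is not a unit operation. The random choices are stored beforehand in tables of $O(N)$ words, and a look-up costs one unit.

A *mixture* is a law $\mu=\alpha\mu_c+(1-\alpha)\mu_d$ on $\mathbb R\setminus\{0\}$, not depending on $N$, where $\mu_c$ is absolutely continuous and $\mu_d$ has countable support. A *$\mu$-signal* has a uniformly random support of size $K$ and iid values with law $\mu$. For an individual signal, we put
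$$\kappa(x)=\max_U\frac{|\{i: x_i\in U\setminus\{0\}\}|}{\dim_{\mathbb Q}U}.$$

Let $q$ be a power of two between $K^{\gamma/2}/\log K$ and twice that number. Let $p$ be a prime between $q/\log K$ and $2q/\log K$. Then
$$q^2=o(K),\qquad p=o(q),\qquad pq=o(K^\gamma),\qquad N/K=p^{\rho+o(1)}.\tag{2}$$
Fix a constant integer $\ell$ such that $p^\ell>N$ for large $N$.

### B. Encoding

Partition the indices into $n$ groups, and give each index a weight $a(i)\in\{0,\dots,p-1\}$. A *round* is the list of the $n$ sums $\sum_i a(i)x_i$, one for each group.

*Lemma 1:* A round can be computed from at most $(n+q^2)(1+p/q)$ subset sums, in which each $x_i$ occurs at most $pq$ times. The computation takes $O((n+q^2)\log q)$ operations.

*Proof:* Treat the groups in batches of at most $q^2$, and identify the groups of a batch with distinct points of the plane $\mathbb F_q^2$. Let $Q_i$ be the point of index $i$. Fix $p$ distinct slopes. Let $\mathcal L_i$ be the set of lines through $Q_i$ whose slope is among the first $a(i)$.

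For each of the $pq$ lines $L$ with one of the fixed slopes, and for each of the $q^2$ points $Q$, measure
$$\lambda_L=\sum_{i:\ L\in\mathcal L_i}x_i,\qquad \pi_Q=\sum_{i:\ Q\ne Q_i,\ Q\in\bigcup\mathcal L_i}x_i .$$
Index $i$ occurs in $a(i)q$ of these subset sums. The point $Q_i$ lies on all $a(i)$ lines of $\mathcal L_i$, and any other point lies on at most one of them. Therefore
$$\sum_{L\ni Q}\lambda_L-\pi_Q=\sum_{i:\ Q_i=Q}a(i)x_i .$$

To evaluate the left side quickly, write $\lambda_s(e)$ for the measurement of the line with slope $s$ and intercept $e$. Expand $\lambda_s(e)=\sum_\zeta\hat\lambda_s(\zeta)\chi(\zeta e)$, where $\chi(e)=(-1)^{\mathrm{Tr}(e)}$. At $Q=(u,v)$, the sum over lines is $\sum_{s,\zeta}\hat\lambda_s(\zeta)\chi(\zeta su+\zeta v)$. This is a Fourier series on $\mathbb F_q^2$. Fast Walsh–Hadamard transforms give its coefficients and all its values in $O(q^2\log q)$ operations. □

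Our schemes use $O(1)$ rounds, each with $n=\Theta(K)$. By (2), such a round costs $(1+o(1))n$ rows, and the limit on ones per column is respected.

**Buckets and labels:** Let $t$ be a large constant integer. We use $B=\lceil K/t\rceil$ *buckets*, each divided into $t^3$ *cells*. Every index is assigned independently to a uniformly random cell. The *label* $v(i)$ is the number of smaller indices in the cell of $i$, so a cell and a label determine an index. By the Chernoff bound, the assignment is whp *balanced*, meaning that every bucket has at most $2N/B=p^{\rho+o(1)}$ indices.

**Random rounds:** In Phase 1, the groups are the buckets. A *random round* draws independent uniform $g\in\mathbb F_p^\ell$ and $h\in\mathbb F_p$ for every cell. It uses the weights
$$a(i)=\big(\langle g,v(i)\rangle+h\big)\bmod p,$$
where $v(i)$ is read as its vector of base-$p$ digits. Given the assignment, the following holds.

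**(P)** For any set of indices with at most two in each cell, the weights in the random rounds are independent and uniform on $\{0,\dots,p-1\}$.

### C. Decoding

The decoder first computes the rounds by Lemma 1. As in [1], it then works in two phases.

**Phase 1:** Each bucket is decoded separately, by one of the procedures of Section IV. Each procedure returns at most $2t$ non-zero entries per bucket. Together, these form an estimate $\hat x$.

**Phase 2:** A few further rounds, with fresh randomness, recover $x-\hat x$. The decoder subtracts the contribution of $\hat x$ from these rounds and applies the next lemma.

*Lemma 2:* For every $\eta>0$ there is a $\delta\in(0,1)$, depending only on $\eta,\theta,\gamma$, with the following property. Any fixed vector with at most $\delta K$ non-zeros is recovered whp, in $\widetilde O(K)$ operations, from $O(1)$ rounds that cost at most $\eta K$ rows.

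*Proof:* Let $k=\lceil\delta K\rceil$. Make three independent random partitions of the indices into $10k$ groups. For each partition, take one round with weight 1, $\ell$ rounds whose weights are the base-$p$ digits of $i$, and $2\ell$ check rounds with independent uniform weights. The cost is $(30+o(1))(1+3\ell)k$ rows, which is at most $\eta K$ for small $\delta$.

To test a group with non-zero plain sum $\sigma$, divide its digit sums by $\sigma$. If the results are the digits of an index $i$ in the group, and all check sums agree with a single entry $\sigma$ at $i$, then accept that entry. Subtract it from its three groups and test them again.

A group with one non-zero always passes. Along the run in which no test errs, there are $O(K)$ tests, and their candidates do not depend on the check weights. A wrong candidate passes with probability at most $p^{-2\ell}<N^{-2}$. Hence whp no test errs.

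If the process stalls with $s$ non-zeros left, then $s\ge2$ and they occupy at most $s/2$ groups in each partition. For a fixed set and one partition, with $u=\lfloor s/2\rfloor$, this has probability at most $\binom{10k}{u}(u/10k)^s\le(es/20k)^{s/2}$. So the probability of stalling is at most
$$\sum_{s=2}^k\Big(\frac{ek}{s}\Big)^s\Big(\frac{es}{20k}\Big)^{3s/2}\le\sum_{s=2}^k2^{-s}\frac sk=O(1/k).\qquad\square$$

## IV. Analysis of weighted sudocodes

### A. Choice of $t$

We choose $t$ so large that Phase 2 can absorb all atypical buckets. Given $\eta$, take $\delta$ from Lemma 2 and put $\xi=\delta^2/25$. Note that $\xi$ does not depend on $t$.

For a fixed signal, each proof below calls a bucket *good* or *bad* according to which support indices it receives and in which cells. A good bucket always has at most $2t$ non-zeros.

*Lemma 3:* Let $x$ have at most $K$ non-zeros, and let Phase 1 have $m=O(1)$ rounds. Suppose that each bucket is bad with probability at most $\xi$. Suppose also that, given any balanced assignment, each good bucket is decoded wrongly with probability $o(1)$, uniformly. Then $x$ is recovered whp, and $M\le(m/t+\eta+o(1))K$.

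*Proof:* The expected number of bad buckets is at most $\xi B$. The number of non-zeros in a bucket has second moment at most $4t^2$. By Cauchy–Schwarz, the expected number of non-zeros in bad buckets is at most $2tB\sqrt\xi$.

Moving one support index changes the number of bad buckets by at most 2, and the number of non-zeros in good buckets by at most $4t$. By the bounded differences inequality, both counts are whp within $o(K)$ of their means. By Markov's inequality, whp only $o(B)$ good buckets are decoded wrongly.

Thus $x-\hat x$ whp has at most $(2\sqrt\xi+2\xi+o(1))K\le\delta K$ non-zeros. It is independent of the Phase 2 rounds, so Lemma 2 applies. The bound on $M$ follows from Lemma 1. □

### B. Number of measurements $M$

We begin with a guarantee for individual signals. Let $\mathcal D\subset\mathbb R\setminus\{0\}$ be a finite set, possibly empty, that is known to the decoder. Call a non-zero entry *free* if its value is outside $\mathcal D$.

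*Theorem 1:* Fix $c,\epsilon>0$ and $\mathcal D$. There is a scheme with $M\le(c+\epsilon)K$ and a polynomial-time decoder that recovers whp each fixed $x$ with at most $K$ non-zeros, at most $cK$ free entries, and $\rho\,\kappa(x)\le cK$. The matrix does not depend on $\mathcal D$.

The proof uses the following estimate. Its exponent does not depend on the number $|F|$ of unknown real coefficients, which is the reason for the maximum in (1).

*Lemma 4:* Let $A$ have independent columns $a_j$, uniform on $\{0,\dots,p-1\}^m$, where $m$ is constant. Let $F$ be a set of column indices. Let $w$ be a fixed real vector with $r\ge1$ entries outside $F$ that are linearly independent over $\mathbb Q$. If $|F|+r<m$, then
$$\Pr\big(Aw\in\operatorname{span}A_F\big)=O(p^{-rm}),$$
with a constant that depends only on $m$.

*Proof:* Let $R$ index the $r$ entries, and let $E=\operatorname{span}A_F$. For $k\in R$, choose a $\mathbb Q$-linear map $\psi_k$ from the rational span of the entries of $w$ to $\mathbb Q$, with $\psi_k(w_k)=1$ and $\psi_k(w_j)=0$ for the other $j\in R$. The space $E$ is defined by rational equations. Hence $Aw\in E$ implies
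$$a_k+\sum_{j\notin R}\psi_k(w_j)a_j\in E\qquad\text{for every }k\in R.$$

Condition on the columns outside $R$. Each of the $r$ independent columns $a_k$ must then lie in a prescribed coset of $E$. By taking differences, a coset contains at most $\nu=|E\cap\{-p,\dots,p\}^m|$ points of $\{0,\dots,p-1\}^m$. The probability is therefore at most $p^{-rm}\,\mathbb E[\nu^r]$.

Now $p^{m|F|}\,\mathbb E[\nu^r]$ counts the ways to choose $A_F$ and append $r$ columns from $E\cap\{-p,\dots,p\}^m$. Each choice is an $m\times(|F|+r)$ integer matrix of rank at most $|F|$ and norm $O(p)$. Katznelson [22] proved that, for fixed $m>n>k\ge1$, the number of $m\times n$ integer matrices of rank $k$ and Euclidean norm at most $T$ is $O(T^{mk})$. Summing over $k\le|F|$, and including the zero matrix, gives $\mathbb E[\nu^r]=O(1)$. □

*Proof of Theorem 1:* Put
$$\eta=\epsilon/4,\qquad f=(c+\eta)t,\qquad m=\lceil(c+2\eta)t\rceil,\qquad r_0=\lceil2\rho/c\rceil .$$
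Take $t$ large enough that $\eta t>r_0$ and $m>\rho$. Phase 1 consists of $m$ random rounds. Since $m/t<c+3\eta$, Lemma 3 will give $M\le(c+\epsilon)K$.

A vector on a bucket is *admissible* if it has at most $2t$ non-zeros, they lie in distinct cells, and at most $f$ of them are free. Its *type* consists of its support $T$, the set $F\subseteq T$ of its free positions, and its values on $T\setminus F$. The decoder tries the polynomially many types in order of increasing $|T|$. For each, it solves a linear system for the entries on $F$. It returns the first vector that matches the rounds.

**Most buckets are good:** Call a bucket good if $x$ is admissible on it and, for every $r\ge1$, each $r$-dimensional $\mathbb Q$-subspace contains at most $rf/\rho$ of its non-zero entries.

The numbers of non-zero and free entries in a bucket are binomial, with means at most $t$ and $ct$. Two non-zeros share one of its cells with probability at most $1/t$. So admissibility fails with probability at most $1/t+e^{-\Omega(t)}$.

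For an admissible bucket, the subspace condition is automatic when $r\ge r_0$, because $r_0f/\rho\ge2t$. If it fails, then it fails for a subspace spanned by $r<r_0$ independent entries of the bucket. A given set of $r$ independent entries lands in the bucket with probability $B^{-r}$. The number of further entries of the bucket in their span is binomial, with mean at most $r\kappa(x)/B\le rct/\rho$. It exceeds $rf/\rho-r$ with probability $e^{-\Omega(t)}$. A union bound gives $\sum_{r<r_0}t^re^{-\Omega(t)}$.

These bounds do not depend on $N$, $x$, or $\mathcal D$. We fix $t$ so that a bucket is bad with probability at most $\xi/2$.

**Good buckets are decoded:** Fix a balanced assignment and a good bucket. Write $x$ for the restriction of the signal to the bucket, and $A$ for the bucket's $m$-row matrix of weights. We claim that, with probability $1-o(1)$,
$$\text{no admissible }z\ne x\text{ has }\|z\|_0\le\|x\|_0\text{ and }Az=Ax.\tag{3}$$
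This implies that the decoder returns $x$.

Fix a type with $|T|\le\|x\|_0$. Let $z^\circ$ carry its prescribed values on $T\setminus F$ and vanish elsewhere, and put $w=x-z^\circ$. A solution of this type requires $Aw\in\operatorname{span}A_F$. By (P), the columns indexed by $\operatorname{supp}x\cup T$ are independent and uniform. Let $S=\operatorname{supp}x\setminus T$ and $s=|S|$.

*Case 1: $s\ge1$.* The set $T$ has at most $s$ indices outside $\operatorname{supp}x$, so at most $p^{\rho s+o(1)}$ types have a given $S$. Let $r$ be the smaller of $r_0$ and the dimension of the rational span of $\{x_i:i\in S\}$. Since the bucket is good, $\rho s\le rf$. Also $w=x$ on $S$, the set $S$ is disjoint from $F$, and $|F|+r\le f+r_0<m$. By Lemma 4, these types contribute probability at most
$$p^{\rho s-rm+o(1)}\le p^{r(f-m)+o(1)}=o(1).$$
There are $O(1)$ choices of $S$.

*Case 2: $s=0$.* Now $T=\operatorname{supp}x$, and there are $O(1)$ types. If $w$ has a non-zero entry outside $F$, apply Lemma 4 with $r=1$. Otherwise, a solution $z\ne x$ differs from $x$ only on $F$. Then some $a_j$ with $j\in F$ lies in $\operatorname{span}A_{F\setminus\{j\}}$, and we apply Lemma 4 to the $j$th unit vector. Either way, the probability is $O(p^{-m})$.

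This proves (3), and Lemma 3 completes the proof. □

For random signals, the bound of Theorem 1 is exact.

*Theorem 2:* Let $\mu$ be a mixture, let $c^*=\max\{\alpha,\rho\kappa(\mu)\}$, and let $0<\epsilon<c^*$.

(a) There is a scheme with $M\le(c^*+\epsilon)K$ that recovers a $\mu$-signal whp. Its matrix depends on $\mu$ only through $c^*$.

(b) Every scheme with $M\le(c^*-\epsilon)K$ recovers a $\mu$-signal with probability $o(1)$. For $\gamma=1$, this holds with no limit on the ones per column.

*Proof of (a):* Put $c=c^*+\epsilon/2$. Choose $0<\tau<\epsilon/2$ and a finite set $\mathcal D$ of atoms such that the other atoms have total mass at most $\tau$. Then whp at most $cK$ entries are free.

The values drawn from $\mu_c$ are almost surely independent over $\mathbb Q$, so a subspace $U$ contains at most $\dim U$ of them. Let $n_a$ be the number of entries equal to the atom $a$. Then $U$ contains at most $K\mu(U)+\Delta$ atomic entries, where $\Delta=\sum_a|n_a-K\mu(\{a\})|$. By dominated convergence, $\mathbb E\Delta=o(K)$. Hence $\kappa(x)\le(\kappa(\mu)+o(1))K$ whp. Now apply Theorem 1 with $c$ and $\epsilon/2$.

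*Proof of (b):* We may fix $\Phi$ and the decoder's randomness, since our bounds are uniform in both. By adding zero rows, we may assume $M=\lfloor(c^*-\epsilon)K\rfloor$.

*Case 1: $c^*=\alpha$.* Condition on the support, on which entries come from $\mu_c$, and on the other values. Whp there are $n>M$ continuous entries, and their joint law has a density on $\mathbb R^n$. The corresponding $n$ columns of $\Phi$ have a non-zero kernel vector. The set of correctly decoded value vectors is Borel, and it meets each line parallel to that kernel vector at most once. By Fubini's theorem, it has measure zero.

*Case 2: $c^*=\rho\kappa(\mu)$.* Finite-dimensional $\mathbb Q$-subspaces are countable, so their mass comes from atoms. We can therefore choose a subspace $U$ of dimension $r$, and a finite set $\mathcal D\subset U$ of atoms of total mass $\varphi$, such that $\rho\varphi/r>c^*-\epsilon$. Choose a basis of $U$ in which the elements of $\mathcal D$ have integer coordinates.

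Condition on the positions and values of the non-zeros outside $\mathcal D$, and on the list of the remaining $n$ values. Whp $n=(\varphi+o(1))K$. Their positions $i_1,\dots,i_n$ are a uniform sample without replacement from the other $N'=N-K+n$ indices. The vector $y$ is now determined by an integer array $Y\in\mathbb Z^{M\times r}$. Each entry in row $j$ of $Y$ has the form $\sum_k d_k\Phi_{j,i_k}$, with fixed bounded integers $d_k$.

Let $\omega_j$ be the fraction of ones in row $j$ of $\Phi$ among the $N'$ available columns. The variance of such an entry is
$$\omega_j(1-\omega_j)\,\frac{N'\sum_kd_k^2-(\sum_kd_k)^2}{N'-1}=O(K\omega_j).$$
The sum $\sum_j\omega_j$ is an average column weight, so it is $O(K^\gamma)$. When $\gamma=1$, this already follows from $M=O(K)$. By Markov's inequality, $\|Y-\mathbb EY\|_2^2\le K^{1+\gamma}\log K$ whp.

By volume comparison, a ball of radius $R$ in dimension $d$ has at most $(C(1+R/\sqrt d))^d$ integer points, for an absolute constant $C$. Here $d=Mr=\Theta(K)$, so $Y$ whp lies in a fixed set of size at most $K^{(\gamma/2+o(1))Mr}$. Each element of this set yields one output of the decoder. On the other hand, $\{i_1,\dots,i_n\}$ is uniform on
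$$\binom{N'}{n}\ge K^{(\gamma\rho\varphi/2+o(1))K}$$
sets. Since $\rho\varphi K-Mr=\Omega(K)$, the probability of success is $o(1)$. □

### C. Computational complexity

**Encoding complexity:** Each non-zero entry contributes to at most $K^\gamma$ sums. After reading $x$, the encoder needs $O(K^{1+\gamma})$ additions.

**Decoding complexity:** By Lemmas 1 and 2, everything except the decoding of buckets takes $\widetilde O(K)$ operations. It remains to avoid the search over labels.

Lenstra [23] showed that a system of linear inequalities in a fixed number of integer variables can be solved, or found infeasible, in time polynomial in its bit length. For a given cell, introduce integer variables for the $\ell$ digits of a label, for its weight in each random round, and for the quotients in the reductions modulo $p$. Linear constraints say that the label exists in that cell and that the weights are the right ones. This gives the following tool.

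**(IP)** Given $O(1)$ cells and $O(1)$ linear constraints on their labels and random-round weights, with integer coefficients of size $N^{O(1)}$, we can find suitable labels, or learn that none exist, in $\widetilde O(1)$ operations. Congruence constraints are allowed too.

The next lemma turns real equations into such constraints. It is a version of the method of Frank and Tardos [24]. We include a proof because our inputs are real.

*Lemma 5:* Let $w\in\mathbb R^n$ with $n=O(1)$, and let $H=N^{O(1)}$ be a positive integer. In $\widetilde O(1)$ operations we can find an integer matrix $Z$, with at most $n$ rows and entries of size $N^{O(1)}$, such that:

- $w$ lies in the real row space of $Z$;
- $Zb=0$ for every $b\in\mathbb Z^n$ with $b\cdot w=0$ and $\|b\|_\infty\le H$.

*Proof:* Start with no rows. While $w$ is outside the row space, let $w'$ be its component orthogonal to the rows, scaled so that $\|w'\|_\infty=1$. Put $J=(4nH)^n$. By bisection, find a rational $w''$ with $O(\log N)$ bits and $\|w''-w'\|_\infty\le1/(4nHJ)$. By Dirichlet's theorem, there are an integer $1\le k\le J$ and a vector $z\in\mathbb Z^n$ with $\|kw''-z\|_\infty\le1/(4nH)$. Lenstra's algorithm finds them. Then $\|kw'-z\|_\infty\le1/(2nH)$.

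Every $b$ as in the statement is orthogonal to $w$ and to the earlier rows, and hence to $w'$. So $|b\cdot z|\le1/2$, which forces $b\cdot z=0$. Also $z\cdot w'\ge1-1/(2H)>0$, so $z$ is outside the row space. Append $z$ as a new row. There are at most $n$ iterations. □

*Theorem 3:* The scheme of Theorem 2(a) can be decoded, with success whp, in $\widetilde O(K)$ operations.

*Proof:* Keep the notation of the proofs of Theorems 1 and 2(a). Since $t$ does not depend on $\mathcal D$, we may take $\tau\le\xi/(4t)$. Whp at most $2\tau K$ entries are atoms outside $\mathcal D$. Declare the buckets that contain one to be bad as well. A bucket is still bad with probability at most $\xi$.

Fix a basis $\beta=(\beta_1,\dots,\beta_d)$ of the rational span of $\mathcal D$, in which each $u\in\mathcal D$ has an integer coordinate vector $[u]$. These constants are built into the decoder. Almost surely, the free values of a good bucket together with $\beta_1,\dots,\beta_d$ are independent over $\mathbb Q$.

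Consider a good bucket, and now let $y=Ax\in\mathbb R^m$ denote its weighted sums. Let $F$ be the set of its free positions, and let $E=\operatorname{span}A_F$. By independence, the space
$$V=\{(b,b')\in\mathbb Q^{m+d}:\ b\cdot y+b'\cdot\beta=0\}$$
is described by the equations
$$b\cdot a_j=0\quad(j\in F),\qquad b'+\sum_{j:\ x_j\in\mathcal D}(b\cdot a_j)[x_j]=0.\tag{4}$$
These have integer coefficients of size $O(p)$. By Cramer's rule, $V$ is spanned by integer vectors with entries bounded by some $H=p^{O(1)}$ that is known in advance. Lemma 5, applied to $(y,\beta)$, therefore returns a matrix whose rational kernel is exactly $V$. We compute a basis of that kernel consisting of integer vectors.

A *pattern* specifies at most $2t$ cells and marks each either with an element of $\mathcal D$ or as free, with at most $f$ marked free. There are $O(1)$ patterns. For each pattern, use (IP) to seek labels whose columns satisfy (4), with the marked values, for every basis vector of $V$. If labels are found, try to solve $Az=y$ for the free entries. Return the sparsest solution obtained.

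By (P) and Lemma 4 with $r=1$, the probability that some column of the bucket outside $F$ lies in $E$ is at most $p^{\rho-m+o(1)}=o(1)$. Assume that none does, and that (3) holds.

The true pattern gives a feasible program. In any of its solutions, the free columns are orthogonal to every rational $b\in E^\perp$. They therefore lie in $E$ and are the true free columns. Let $z^\circ$ be the vector that places the marked values at the positions found. The second condition in (4) gives $b\cdot(y-Az^\circ)=0$ for all such $b$, so $y-Az^\circ\in E$. The true pattern thus yields an admissible solution with at most $\|x\|_0$ non-zeros. By (3), the decoder returns $x$.

The procedure takes $\widetilde O(1)$ operations on every bucket, good or bad. Lemma 3 completes the proof. □

This decoder depends on the free values being generic. Without a prior, we use different weights.

*Theorem 4:* Fix $\epsilon>0$.

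(a) There is a scheme with $M\le(\max\{1,\rho\}+\epsilon)K$ that recovers whp each fixed $x\in\mathbb R^N$ with at most $K$ non-zeros, in $O(K^{1+\epsilon})$ operations.

(b) There is a scheme with $M\le(1+\epsilon)K$ that recovers whp each such $x$ whose non-zero entries have distinct subset sums, in $\widetilde O(K)$ operations.

Neither leading constant can be reduced, whatever the decoding time.

*Proof of (a):* Take a small $\eta<\min\{\epsilon,1\}$, and put $f=\lceil(1+\eta)t\rceil$. Call a bucket good if it has at most $f$ non-zeros and they lie in distinct cells. For large $t$, a bucket is bad with probability at most $\xi/2$.

Let $L=\lceil1/\eta\rceil$ and $d=\lceil p^{(1-\eta)/L}\rceil$. Assign the first $t^3Ld$ primes bijectively to the triples consisting of a cell number within a bucket, one of $L$ digit positions, and a digit in $\{0,\dots,d-1\}$. Let $P(i)$ be the product of the $L$ primes that describe the cell of $i$ and the base-$d$ digits of $v(i)\bmod d^L$.

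Each prime is $O(d\log d)$, so $P(i)\le p^{1-\eta+o(1)}$. The number $P(i)$ determines $v(i)\bmod d^L$. Indices in different cells of a bucket have coprime values of $P$.

Phase 1 has three kinds of rounds:

1. $f+1$ rounds with weights $G\cdot P(i)$, where $G$ is drawn uniformly from $\{0,\dots,\lfloor p^{\eta/2}\rfloor\}$, independently for each round and cell. These weights are less than $p$ for large $N$.
2. One round with all weights equal to 1.
3. $m'=\lceil f\max\{0,\rho-1+\eta\}\rceil+1$ random rounds.

There are at most $f\max\{1,\rho+\eta\}+4$ rounds. For small $\eta$ and large $t$, Lemma 3 gives the stated $M$. Now fix a balanced assignment and a good bucket.

*Step 1: Scaled values.* Let $u\in\mathbb R^{t^3}$ have the entry $P(i)x_i$ in the cell of each support index $i$, and zeros elsewhere. Rounds of the first kind give $\mathbf Gu$, for a random $(f+1)\times t^3$ matrix $\mathbf G$.

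Suppose that another solution has a support $T$ of size at most $f$. Then either $\operatorname{supp}u\not\subseteq T$ and $\mathbf Gu\in\operatorname{span}\mathbf G_T$, or the columns of $\mathbf G_T$ are dependent. Each event forces some column into an affine hyperplane determined by the other columns. A union bound over the $O(1)$ choices gives probability $O(p^{-\eta/2})$. So trying all $T$ finds $u$, with probability $1-o(1)$, in $O(1)$ operations.

*Step 2: Short lists for the scales.* Write $u_j$ and $P_j$ for the entry and the unknown scale in occupied cell $j$. The round of the second kind gives $\sigma=\sum_ju_j/P_j$. With $\Pi=\prod_jP_j\le p^f$, this is the integer relation
$$\sum_j(\Pi/P_j)\,u_j-\Pi\sigma=0.$$
Apply Lemma 5 to $((u_j)_j,\sigma)$ with $H=p^f$. Every row $((z_j)_j,z_0)$ of $Z$ satisfies $\sum_j(\Pi/P_j)z_j=\Pi z_0$. Reducing modulo $P_j$ and using coprimality shows that $P_j$ divides $z_j$.

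Since $u_j\ne0$, some row has $z_j\ne0$. This integer has $O(\log N)$ prime factors. Trial division by our $O(d)$ primes therefore gives a list of $O(\log^LN)$ candidates that contains $P_j$.

*Step 3: Labels.* Try all $\widetilde O(1)$ combinations of candidates. Each combination fixes the values $u_j/P_j$ and the labels modulo $d^L$. For each random round, apply Lemma 5 with $H=p$ to these values followed by the measured sum. Weights $(a_j)_j$ reproduce that sum if and only if $Z\,((a_j)_j,-1)^{\mathsf T}=0$. So (IP) finds labels that match all the random rounds, whenever such labels exist. Return any vector found.

The true vector is a candidate. The number of candidate vectors is at most
$$\widetilde O(1)\cdot\big(1+2N/(Bd^L)\big)^f=p^{f\max\{0,\rho-1+\eta\}+o(1)},$$
and the candidates do not depend on the random rounds. By (P), a wrong one matches those rounds with probability at most $p^{-m'}$. The bucket is therefore decoded correctly with probability $1-o(1)$. The total work is $\widetilde O(Kd)=O(K^{1+\epsilon})$.

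*Proof of (b):* Use the same construction with $P(i)=1$ and $m'=\lceil\rho\rceil+1$, and omit the round of the second kind. There are $f+\lceil\rho\rceil+2$ rounds, so $M\le(1+\epsilon)K$ for small $\eta$ and large $t$. Require in addition that the values in a good bucket satisfy no non-trivial integer relation with coefficients smaller than $p$ in absolute value.

We check that this requirement fails with probability $o(1)$. Fix a set $R$ of fewer than $f$ support indices and an integer $1\le b<p$. Let $I$ be the set of support indices $j$ for which $bx_j=\sum_{k\in R}b_kx_k$ with integers $|b_k|<p$. The $2^{|I|}$ subset sums over $I$ are distinct. After multiplication by $b$, they lie in a set of size at most $(2Kp)^f$. So $|I|=O(\log N)$.

Hence each $R$ can be completed to a relation by only $O(p\log N)$ indices. Since $p\le\sqrt K$, the probability that a bucket contains such a relation on at most $f$ entries is at most
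$$\sum_{r<f}(K/B)^r\cdot O(p\log N)/B=o(1).$$

In a good bucket, Step 1 now gives the values themselves. Step 3, without congruence constraints, finds matching labels in $\widetilde O(1)$ operations. Consider labels that are wrong in $s\ge1$ cells. Because there is no small relation, they match a random round only if the weight is unchanged in each of those $s$ cells. By (P), this has probability $p^{-s}$. A union bound gives error probability at most $\sum_{s=1}^fp^{(\rho-m')s+o(1)}=o(1)$, and Lemma 3 applies.

*Optimality:* Apply Theorem 2(b). A Gaussian $\mu$ has $c^*=1$, and its samples almost surely have distinct subset sums. A point mass has $c^*=\rho$. □

## V. Numerical results

Table II evaluates the thresholds for unrestricted 0/1 matrices. The entries come from the theorems and are not simulations.

**TABLE II.** The threshold for $M/K$ when $\gamma=1$.

| Non-zero values | $\alpha$ | $\kappa$ | $\theta=1/3$ | $\theta=1/2$ | $\theta=3/4$ |
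|---|---|---|---|---|---|
| Gaussian | 1 | 0 | 1 | 1 | 1 |
| any fixed law on the non-zero integers | 0 | 1 | 4 | 2 | 2/3 |
| uniform on $\{1,\sqrt2,1+\sqrt2\}$ | 0 | 1/2 | 2 | 1 | 1/3 |
| uniform on $\{1,\sqrt2,\sqrt3\}$ | 0 | 1/3 | 4/3 | 2/3 | 2/9 |
| half Gaussian, half equal to 1 | 1/2 | 1/2 | 2 | 1 | 1/2 |
| worst case | | | 4 | 2 | 1 |

The two three-point laws have the same entropy but different thresholds. In the mixed example with $\theta\le1/2$, the threshold is what the $K/2$ ones would need by themselves, so the $K/2$ Gaussian values add nothing to first order. For values equal to 1 and $\theta=1/2$, the efficient scheme of [12] uses about $11.7K$ measurements, against $(2+\epsilon)K$ here.

## VI. Discussion

The assumption on subset sums in [1] has a real effect on the number of measurements when $\rho>1$: dropping it raises the optimal rate from $1$ to $\rho$. When $\rho\le1$, it can be dropped at no first-order cost. In the regime studied here, fast decoding does not raise the threshold, either for mixtures or in the worst case.

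The schemes of Theorems 1–3 keep a form of the erasure property of sudocodes. Given the cell assignment, the Phase 1 rounds are iid. Separate sources can therefore generate them. Any $m$ complete rounds, together with Phase 2, are enough, as long as losses are independent of the contents.

Our results are asymptotic. The constants in the decoding time grow very quickly as $\epsilon\to0$, and we make no claim of practicality. The quantity $\kappa(\mu)$ is discontinuous in the locations of the atoms, so (1) is a statement about exact measurements. Theorem 4(a) makes no arithmetic assumption and applies to integer signals as well.

We leave open the analogue of (1) at a given noise level, the thresholds for singular continuous laws and for schemes with feedback, and the sharp constant when one matrix must serve all signals.
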